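\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\rr{\mathbb{R}}
\def\ch{\mathrm{ch}}
\def\Var{\mathrm{Var}}
\def\sign{\mathrm{sign}}
\def\dist{\mathrm{dist}}
\def\V{\mathcal{V}}
\def\tO{\tilde O}
\def\vt{\mathbf{t}}
\def\ii#1{\mathbb{I}\left[#1\right]}
\def\ip#1#2{\langle #1,#2\rangle}

\title{Recovering every hidden node of a random deep locally connected ReLU network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in deep learning theory is whether the labels of a deep nonlinear teacher let an efficient student find the teacher's hidden nodes. We give a quasi-polynomial time algorithm that does so for random teachers. The teacher is a ReLU network of any fixed depth and width $\Theta(n)$, with Gaussian hidden weights and standardized activations. It may be fully connected, or locally connected with overlapping receptive fields. From labeled Gaussian examples, and in time $\exp((\log n)^{O(1)})$, the student recovers the pre-activation of every node of every layer, up to sign and scale, to any inverse polynomial accuracy. It predicts the label to the same accuracy. The best earlier bound we know of for random deep ReLU networks is $n^{\mathrm{poly}(1/\epsilon)}$ for prediction error $\epsilon$, and it identifies no hidden node.
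\end{abstract}

\section{Introduction}
Tian~\cite{tian18} studies deep locally connected ReLU networks in a teacher-student setting, and asks whether training on labels alone uncovers the intermediate variables of the teacher. Behind this question about gradient descent lies a question about algorithms in general. If the teacher is itself a deep and wide ReLU network, can any efficient student find its hidden nodes from random examples?

With one hidden layer, moment methods succeed under non-degeneracy conditions~\cite{janzamin,awasthi}. Deeper networks are hard to learn in the worst case under cryptographic assumptions, even with Gaussian inputs~\cite{dv21,cgkm} and smoothed weights~\cite{dsv-smooth}. The general algorithm of~\cite{ckm} takes time exponential in the size of the network. Conditions under which a student with small gradient matches the teacher's nodes are given in~\cite{tian20}, without a bound on training time.

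Positive results at large depth use extra structure or extra access. The structure may be a tree~\cite{malach,ren}, a single feature per scale~\cite{oymak,bruna}, or labels for intermediate concepts~\cite{daniely26}. The extra access is the ability to query the teacher at chosen inputs~\cite{rolnick,carlini,fiedler}. For dense random teachers and random examples, the closest work is by Daniely, Srebro and Vardi~\cite{dsv}. They reach prediction error $\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$ by polynomial regression, for any input distribution on the sphere. Their bound is quasi-polynomial for certain smooth activations. For ReLU it is exponential in a power of $n$ once $\epsilon$ is inverse polynomial.

In this paper we prove that random deep ReLU teachers can be learned in quasi-polynomial time, together with all their hidden nodes. The result \textbf{(1)} holds at every fixed depth, with all widths proportional to the input dimension, \textbf{(2)} allows receptive fields to overlap, and \textbf{(3)} uses only random examples with a scalar, possibly noisy, label. To our knowledge, no algorithm with running time $\exp(n^{o(1)})$ was known for this task, even with two hidden layers. The student is not gradient descent, and the inputs are Gaussian, so we do not settle Tian's question about training dynamics.

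Several ingredients have precedents. Searching the span of Hessians for nearly rank-one matrices is the approach of~\cite{fiedler}, and locating nodes by their gating boundaries is that of~\cite{rolnick,carlini}. These works use queries. We replace queries by smoothed values, which the low-degree algorithm~\cite{lmn} obtains from examples. Enumerating small sets that single out one hidden component is used in dictionary learning~\cite{arora}. The propagation of Gram matrices through random layers is standard~\cite{poole,dfs}. The main new steps are a bound on the interference between nodes that holds in all directions at once (Lemma~\ref{lem:max}), and a procedure that turns a rough direction into an accurate node at any depth.

Sec.~\ref{sec:basic} defines the network and its marginalized Hessian. Sec.~\ref{sec:ts} states the main theorem and the three steps of the student. Sec.~\ref{sec:app} compares the student with methods that use fixed features. All proofs are in the Appendix.

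\section{Basic formulation}\label{sec:basic}
\subsection{General setting}
The input is $x\sim N(0,I_d)$. For functions of $x$, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2$ of this law. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. The activation is the standardized ReLU
\[
\sigma(t)=\frac{\max(t,0)-m_0}{s_0},\qquad m_0=\frac1{\sqrt{2\pi}},\quad s_0^2=\frac12-\frac1{2\pi},
\]
so that $\E\sigma(Z)=0$ and $\E\sigma(Z)^2=1$ for $Z\sim N(0,1)$. This is ReLU followed by Batch Norm with its large-width statistics. The constants can be absorbed into the weights and biases of an ordinary ReLU network.

\subsection{Locally Connected Network}
As in~\cite{tian18}, nodes are grouped into \emph{regions}, arranged in levels $0,\ldots,L$. Level $0$ holds the input coordinates, and level $L$ is a single region $\omega$. Every region above level $0$ has at least one child in the level below. Every region below level $L$ has at least one parent, and may have several. Region $\alpha$ has $n_\alpha\in[n,C_0n]$ nodes. The region graph and $C_0$ form the \emph{architecture}, which is fixed as $n$ grows. One region per level gives a fully connected network.

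For a hidden node $j\in\alpha$, let $\ch(j)$ be the set of all nodes in the children of $\alpha$, and let $d_j=|\ch(j)|$. With $f_k=x_k$ at level $0$, the network computes
\[
p_j=\sum_{k\in\ch(j)}w_{jk}f_k,\qquad f_j=\sigma(p_j),\qquad y=\frac1{\sqrt n}\sum_{j\in\omega}a_jf_j .
\]
We write $\ell(j)$ for the level of $j$, $g_j=\sqrt n\,\partial y/\partial f_j$ for its back-propagated signal, and $v_j=\E\nabla p_j$ for its mean direction. The set $\{p_j=0\}$ is its \emph{gating boundary}.

\subsection{Marginalized Hessian}
To use ordinary calculus, the analysis \emph{rounds} $\sigma$ by convolving it with the triangular density on $[-\eta,\eta]$, where $\eta=\exp(-(\log n)^2)$. Then $\delta:=\sigma''$ is nonnegative, supported in $[-\eta,\eta]$, bounded by $O(1/\eta)$, and has integral $1/s_0$. When the weight matrices have bounded norm, rounding changes $p_j$, $f_j$ and $y$ by $O(\sqrt n\,\eta)$, uniformly in $x$. Thms.~\ref{thm:main} and~\ref{thm:fixed} concern the true teacher, which also generates all examples. All other statements concern the rounded one.

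\begin{theorem}[Hessian as a sum over nodes]\label{thm:hess}
$\sqrt n\,\nabla^2y=\sum_j g_j\,\delta(p_j)\,\nabla p_j\nabla p_j^T$, where the sum is over all hidden nodes.
\end{theorem}

Fix a small $\tau>0$ and let $\rho=\sqrt{1-\tau^2}$. The \emph{cloud} of $u\in\rr^d$ is the law of $x=\rho u+\tau z$ with $z\sim N(0,I_d)$, and $\E_u$ averages over it. A \emph{cloud pair} $(u,x)$ has $u\sim N(0,I_d)$ and $x$ drawn from its cloud. Such a pair is exchangeable. The \emph{marginalized Hessian} is
\[
H(u)=\tau\sqrt n\;\E_u\nabla^2y(x).
\]
Intuitively, $H(u)$ sees only the roughly $\tau n$ nodes whose gating boundary passes through the cloud of $u$.

\section{Teacher-Student Setting}\label{sec:ts}
\subsection{The Random Teacher}
The teacher has independent weights $w_{jk}\sim N(0,1/d_j)$ and independent uniform signs $a_j$. The student sees independent examples $(x,y(x)+\xi)$. The noise $\xi$ is independent, with mean zero and variance at most one.

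\begin{theorem}[Recovery of all hidden nodes]\label{thm:main}
There is an absolute constant $C$ with the following property. For every architecture and every $A>0$ there is a student which, for large $n$, uses at most $\exp((\log n)^C)$ examples and arithmetic operations. With probability $1-o(1)$ over the teacher, the examples and its own randomness, it outputs
\begin{itemize}
\item[(1)] for each level, a list of functions $\hat p_j$, in bijection with the teacher's nodes of that level, such that $\min_\pm\big\|\hat p_j\pm p_j/\|p_j\|\big\|\le n^{-A}$;
\item[(2)] a predictor $\hat y$ with $\|\hat y-y\|\le n^{-A}$.
\end{itemize}
Each $\hat p_j$ is an explicit affine function of $x$ and of the $|\hat p_k|$ from lower levels. Likewise, $\hat y$ is an affine function of $x$ and of all the $|\hat p_k|$.
\end{theorem}

The output is thus a ReLU network with skip connections and two units per teacher node.

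\subsection{Scales and Conventions}
We set
\[
\Lambda=(\log n)^2,\qquad \eta=e^{-\Lambda},\qquad \tau=\Lambda^{-T},\qquad \theta_0=\Lambda^2\tau,\qquad \beta=\tau^{1/100}.
\]
Constants $c>0$, and those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the architecture. The symbol $\tO(\cdot)$ also hides a power of $\Lambda$ whose exponent is absolute and independent of $T$. We take $T$ to be a large absolute constant, so that $\tO(\tau^a)=o(\tau^{a'})$ for the finitely many pairs $a>a'$ used below.

A quantity is \emph{negligible} if it is $\exp(-\Omega(\Lambda^2))$. An event is \emph{typical} if it fails with negligible probability. If an event is typical jointly in two random objects, then by Markov's inequality it is typical in the second for a typical value of the first. Negligible quantities stay negligible when multiplied by $(n/\eta)^{O(1)}$. We can therefore take union bounds over nodes, and discard atypical points from integrals that contain $\delta$.

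The student first computes a polynomial $\hat H$ with $\|\hat H(u)-H(u)\|\le1/n$ for typical $u$ (Lemma~\ref{lem:est}). It then takes three steps. Thms.~\ref{thm:dir}--\ref{thm:refine} hold on a common event of probability $1-o(1)$.

\subsection{Step 1: One Direction per Node}
Draw $N=\lceil\tau^{-3}\rceil$ Gaussian points $u_1,\ldots,u_N$, and let $m=\lceil\tau^{-2}/\Lambda\rceil$. For every set $I\subset[N]$ of size $m$ and all signs $(\epsilon_r)_{r\in I}$, form
\[
\hat Z=\frac1m\sum_{r\in I}\epsilon_r\hat H(u_r).
\]
Record the top unit eigenvector of $\hat Z$ if its eigenvalue is at least $\beta^3$ and all other eigenvalues have absolute value at most $\tau^{1/4}$. Keep a maximal set of recorded vectors whose pairwise inner products have absolute value below $1/2$.

\begin{theorem}[Isolation of nodes]\label{thm:dir}
The kept vectors $e_j$ are in bijection with the hidden nodes, and $\min_\pm\big|e_j\pm v_j/|v_j|\big|\le\tau^{1/5}$.
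\end{theorem}

If all points of $I$ lie near the boundary of one node, that node contributes to every term of $\hat Z$. Any other node contributes to a fraction $\tO(\tau)$ of them. The vector $e_j$ does not yet give $p_j$, since it is rough, and since $p_j$ is far from linear above the first level.

\subsection{Step 2: Detecting the Gating Boundary}
Let $D_j(u)$ be the sign of $e_j^T\hat H(u)e_j$ if this number has absolute value at least $\beta^3$, and let $D_j(u)=0$ otherwise.

\begin{theorem}[Boundary detector]\label{thm:det}
For a typical cloud pair $(u,x)$, $D_j(u)\neq0$ implies $|p_j(x)|\le2\theta_0$ and $D_j(u)=\sign\,g_j(x)$. Moreover,
\[
\E\big[\delta(p_j(x))\,\ii{D_j(u)g_j(x)<\beta}\big]=\tO(\beta).
\]
\end{theorem}

So the detector fires only near the boundary of node $j$, fires on most of that boundary, and reports the sign of the back-propagated signal. We write $q_j(x)=\E[D_j(u)\mid x]$.

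\subsection{Step 3: From the Boundary to the Node}
Let $\V_l$ be the span of $1$ and all $f_k$ with $\ell(k)\le l$. Suppose the student knows $\V_l$, and that $\ell(j)>l$. For a cutoff $\chi:\rr^d\to[0,1]$, define a symmetric form on $\V_l$ by
\[
Q(\psi,\psi')=\E\big[\chi\,q_j\,\psi\,\psi'\cdot\sqrt n\,e_j^T\nabla^2y\,e_j\big].
\]
Its eigenvalues are taken with respect to the $L^2$ inner product.

\begin{definition}
The cutoff $\chi$ has \emph{width} $\theta$ if, for typical $x$, $|p_j(x)|\le\eta$ implies $\chi(x)=1$, and $|p_j(x)|>\theta$ implies that $\chi(x)q_j(x)$ is negligible.
\end{definition}

\begin{theorem}[Quadratic refinement]\label{thm:refine}
Let $\chi$ have width $\theta$, where $\theta=(2\theta_0)^{1.5^i}\ge\sqrt\eta$ for some integer $i\ge0$.
\begin{itemize}
\item[(1)] If $\ell(j)>l+1$, every eigenvalue of $Q$ is at least $c\beta$.
\item[(2)] If $\ell(j)=l+1$, the least eigenvalue has absolute value $\tO(\theta^2)$, and all others are at least $c\beta$. The least unit eigenvector is within $\tO(\theta^2/\beta)$ of $\pm p_j/\|p_j\|$.
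\end{itemize}
\end{theorem}

By Thm.~\ref{thm:det}, $\chi\equiv1$ has width $2\theta_0$. This choice tells the student which nodes lie in level $l+1$, and gives a first estimate of each. An estimate defines a narrower cutoff, which gives a better estimate. After $O(\log\log n)$ rounds the student knows $\V_{l+1}$ accurately and moves up one level.

\section{Application: learned versus fixed features}\label{sec:app}
Polynomial regression and random feature methods predict within a linear space that is chosen without looking at the labels. No such space of quasi-polynomial dimension reaches the accuracy of Thm.~\ref{thm:main}.

\begin{theorem}[Cost of fixed features]\label{thm:fixed}
Let $\mathcal U\subset L^2$ be a linear space, independent of the teacher, of dimension $M$ with $2\le M\le\exp(n^{1/4})$. For large $n$, $\E\,\dist(y,\mathcal U)^2\ge c(\log M)^{-5/2}$.
\end{theorem}

In particular, mean squared error $1/n$ requires more than $\exp(n^{1/4})$ fixed features. Our student also starts from a low-degree fit of the labels, but it uses that fit to locate the teacher's own features.

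\section{Conclusion and future work}
We have shown that the labels of a random deep ReLU teacher reveal all its hidden nodes, and their levels, in quasi-polynomial time. Marginalized Hessians separate the nodes at all depths at once, and the gating boundaries then determine them level by level.

Polynomial running time remains open, and we have not tried to optimize $C$. Our proof uses Gaussian inputs, unshared weights, output weights of equal magnitude and standardized activations. Standardization matters because, without it, some deep nodes almost never switch. It also remains open whether gradient descent can find the nodes. Thm.~\ref{thm:main} shows that, for these teachers, no exponential computational barrier stands in its way.

\clearpage
\section{Appendix}
We use the standard concentration and matrix perturbation inequalities in~\cite{vershynin}. In particular, if $w\sim N(0,I/d_j)$ and $B$ is a fixed matrix with $\|B\|=O(1)$, the Hanson--Wright inequality gives $w^TBw=\mathrm{tr}(B)/d_j+\tO(n^{-1/2})$ typically.

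Except with probability $e^{-\Omega(n)}$, the weight matrix $W^l$ of each level has norm $O(1)$. On this event all Jacobians between levels have norm $O(1)$, $|g_j|=O(\sqrt n)$, and the vector of all activations has norm $O(\sqrt n+|x|)$. We assume this event throughout. When we condition on some weights and integrate over others, we impose it only on the former.

\subsection{The Hessian and its estimation}
\begin{proof}[Proof of Thm.~\ref{thm:hess}]
The chain rule gives $\nabla^2f_j=\delta(p_j)\nabla p_j\nabla p_j^T+\sigma'(p_j)\sum_kw_{jk}\nabla^2f_k$. Unroll this identity from the output. The term created at node $j$ is multiplied by the total weight of the paths from $j$ to the output, which is $\partial y/\partial f_j$.
\end{proof}

\begin{lemma}\label{lem:est}
With $\exp(\Lambda^{O(1)})$ examples and operations the student computes, with probability $1-o(1)$, a symmetric matrix polynomial $\hat H$ such that $\|\hat H(u)-H(u)\|\le1/n$ for typical $u$.
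\end{lemma}
\begin{proof}
Integration by parts gives $\E_u\nabla^2y=\tau^{-2}\E[y(\rho u+\tau z)(zz^T-I)]$. The right side also makes sense for the true teacher, and rounding changes it by at most $n^{O(1)}\eta$. So it suffices to estimate it for the true teacher.

Expand $y=\sum_\nu y_\nu h_\nu$ in orthonormal Hermite polynomials. Then $H=\tau\sqrt n\sum_\nu\rho^{|\nu|-2}y_\nu\nabla^2h_\nu$, where $|\nu|$ is the degree. The functions $\nabla^2h_\nu$ are orthogonal, with $\E\|\nabla^2h_\nu\|_F^2\le|\nu|^2$. Truncation at degree $K=\lceil\Lambda^3/\tau^2\rceil$ therefore costs $e^{-\Omega(\Lambda^3)}$ in $L^2$.

Estimate the at most $(d+1)^K$ remaining coefficients by sample means. By hypercontractivity, each summand has variance at most $3^Kn^{O(1)}$. So $\exp(\Lambda^{O(1)})$ examples make the total $L^2$ error $e^{-\Omega(\Lambda^3)}$ with probability $1-o(1)$. Apply Markov's inequality in $u$.
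\end{proof}

\subsection{Propagation through random layers}
Let $R=\lceil\Lambda^2\rceil$, and let $f_\alpha$ be the vector of activations in region $\alpha$.

\begin{lemma}[Gram matrices]\label{lem:gram}
Let $x_1,\ldots,x_R$ be either (i) independent Gaussian inputs, or (ii) independent draws from the cloud of one Gaussian $u$. Except with probability $\exp(-\Omega(n^{1/3}))$, every region $\alpha$ of level $l$ satisfies
\[
\ip{f_\alpha(x_r)}{f_\alpha(x_s)}/n_\alpha=\rho_l+(1-\rho_l)\ii{r=s}+O(n^{-1/3}).
\]
Here $\rho_l=0$ in case (i), and $0\le\rho_l\le1-\tau^2$ in case (ii). In case (i), for $l\ge1$, also
\begin{equation}\label{eq:gates}
\frac1{n_\alpha}\sum_{j\in\alpha}\sigma'(p_j(x_r))\sigma'(p_j(x_s))=\frac{1+\ii{r=s}}{4s_0^2}+O(n^{-1/3}).
\end{equation}
\end{lemma}
\begin{proof}
At level $0$ use Bernstein's inequality, with $\rho_0=0$ or $\rho_0=\rho^2$. Given the lower levels, the vectors $(p_j(x_r))_r$ for $j\in\alpha$ are independent centered Gaussians. Their covariance is a weighted average of the normalized Gram matrices of the children of $\alpha$.

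For a Gaussian pair $(X,Y)$ with variances near one, $\E\sigma(X)\sigma(Y)$ is an $O(1)$-Lipschitz function of the covariance matrix. Indeed, its partial derivatives have the form $\E\sigma'(X)\sigma'(Y)$ or $\frac12\E\sigma''(X)\sigma(Y)$. At unit variances and correlation $t\in[0,1]$ it equals $\sum_{i\ge1}\hat\sigma_i^2t^i+O(\eta)$, where $\hat\sigma_i$ are the Hermite coefficients of the unrounded $\sigma$. This sum lies in $[0,t]$, and its value at $t=\rho_{l-1}$ defines $\rho_l$. Bernstein's inequality completes the induction.

Eqn.~\ref{eq:gates} follows from Hoeffding's inequality, since a Gaussian pair with correlation $t$ lies in the positive quadrant with probability $1/4+O(|t|)$.
\end{proof}

On the event of Lemma~\ref{lem:gram} for the levels below $j$, the conditional covariance of $(p_j(x_r))_r$ is thus $I+\tO(n^{-1/3})$ in case (i), and at least $\tau^2I/2$ in case (ii).

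\begin{lemma}[Pointwise estimates]\label{lem:point}
Let $x,x'$ be independent inputs and $(u,x)$ a cloud pair. Typically, for all hidden nodes $j\ne k$:
\begin{itemize}
\item[(1)] $|p_j(x)-p_j(u)|\le\theta_0/2$, and at most $O(\theta_0n)$ nodes $i$ have $|p_i(u)|\le\theta_0$;
\item[(2)] $|g_j(x)|=\tO(1)$ and $|g_j(x)-g_j(u)|=\tO(\sqrt\tau)$;
\item[(3)] $\ip{\nabla p_j(x)}{\nabla p_k(x')}=\tO(n^{-1/2})$ and $\ip{\nabla p_j(x)}{\nabla p_j(x')}=(4s_0^2)^{1-\ell(j)}+O(n^{-1/3})$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) Typically $|x-u|=O(\tau\sqrt n)$. Given the lower levels, $p_j(x)-p_j(u)$ is then a centered Gaussian of variance $O(\tau^2)$. The values $p_i(u)$ in one level are conditionally independent Gaussians with variance near one, so Chernoff's inequality bounds the count.

(2) Let $\vt^l$ be the derivative of the activations of level $l\ge\ell(j)$ with respect to $f_j$. Thus $\vt^{\ell(j)}$ is a coordinate vector, and
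\begin{equation}\label{eq:tangent}
\vt^{l+1}=\sigma'(p^{l+1})\circ W^{l+1}\vt^l,\qquad g_j=\ip a{\vt^L},
\end{equation}
where $\circ$ is the entrywise product. Since $\vt^l$ has norm $O(1)$ and is independent of $W^{l+1}$, the entries of $W^{l+1}\vt^l$ are typically $\tO(n^{-1/2})$. By (1), only $O(\theta_0n)$ gates differ between $x$ and $u$. Hence
\[
|\vt^{l+1}(x)-\vt^{l+1}(u)|\le O(1)\,|\vt^l(x)-\vt^l(u)|+\tO(\sqrt\tau).
\]
Hoeffding's inequality for the signs $a$ gives both claims.

(3) Say $\ell(j)\ge\ell(k)$. Given all weights except $w_j$, the first inner product is a centered Gaussian of variance $O(1/n)$. By Hanson--Wright, the second equals
\[
\frac1{d_j}\sum_{i\in\ch(j)}\ip{\nabla f_i(x)}{\nabla f_i(x')}+\tO(n^{-1/2}).
\]
At level $1$ the average is $1$. At higher levels use $\nabla f_i=\sigma'(p_i)\nabla p_i$, induction and Eqn.~\ref{eq:gates}.
\end{proof}

Let $\bar v_j=v_j/|v_j|$ and $\Delta_j=\nabla p_j-v_j$. Average (3) over $x$, over $x'$, or over both. For a typical teacher and typical $x,x'$, this gives $|v_j|=\Theta(1)$ and
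\begin{equation}\label{eq:orth}
\begin{aligned}
\ip{\bar v_j}{\bar v_k},\ \ip{\bar v_j}{\nabla p_k(x)}&=\tO(n^{-1/2})\quad(j\ne k),\\
\ip{\bar v_j}{\Delta_j(x)},\ \ip{\Delta_j(x)}{\Delta_j(x')}&=O(n^{-1/3}).
\end{aligned}
\end{equation}
Given the lower levels, $\E_xp_j$ is a centered Gaussian with variance $\E_{x,x'}\ip{f_{\ch(j)}(x)}{f_{\ch(j)}(x')}/d_j$. This variance is typically $O(n^{-1/3})$, so typically $\E_xp_j=o(1)$.

\subsection{Mass of the gating boundaries}
Define $\mu_j(u)=\tau\,\E_u\delta(p_j)$.

\begin{lemma}[Density bounds]\label{lem:dens}
Let each of $\phi,\phi'$ be $\delta$, or the indicator of a fixed interval $[-\theta,\theta]$ with $\theta\ge\eta$. For a typical teacher and all hidden nodes $j\neq k$:
\begin{itemize}
\item[(1)] $\E\phi(p_j)=O(\int\phi)$ and $\E[\phi(p_j)\phi'(p_k)]=O(\int\phi\int\phi')$;
\item[(2)] for typical $u$, $\mu_j(u)=O(1)$, and $\mu_j(u)$ is negligible if $|p_j(u)|>\theta_0$;
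\item[(3)] $\E\big[\delta(p_j)\ii{|g_j|\le\beta}\big]=O(\beta)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $X\ge0$ and $\E X^R\le b^R$, then $\pr(X>eb)\le e^{-R}$, which is negligible. Each $R$-th moment below is the expectation of a product over $R$ points. Events of probability $\exp(-\Omega(n^{1/3}))$ can be discarded from it, because the product is at most $\eta^{-O(R)}$ and the target bound is at least $\eta^{O(R)}$.

(1) By Lemma~\ref{lem:gram}(i), the conditional density of $(p_j(x_r))_r$ given the lower levels is at most $O(1)^R$. This proves the first bound. For the second, say $\ell(j)\ge\ell(k)$. Integrate over $w_j$ first. Then keep only the Gram event below $k$, and integrate over $w_k$.

(2) By Lemma~\ref{lem:gram}(ii), the conditional density is at most $O(1/\tau)^R$. The last claim follows from Lemma~\ref{lem:point}(1).

(3) If $\ell(j)=L$, then $|g_j|=1$ and there is nothing to prove. Let $\ell(j)<L$ and take independent points $x_r$. Let $S_l$ be the direct sum, over the regions $\alpha$ of level $l$, of $\mathrm{span}\{f_\alpha(x_s):s\le R\}$. It has dimension $O(R)$. We claim that, except with probability $\exp(-\Omega(n^{1/3}))$, the vectors of Eqn.~\ref{eq:tangent} satisfy
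\[
\dist(\vt^l(x_r),S_l)\ge c\qquad\text{for all $r$ and }\ell(j)\le l<L.
\]
For $l=\ell(j)$, we may assume $|f_j(x_s)|\le n^{1/6}$ for all $s$. By Lemma~\ref{lem:gram}, the projection of the $j$-th coordinate vector on $S_l$ then has squared norm $O(Rn^{-2/3})$.

Suppose the claim holds at level $l$. Some region of that level carries a constant share of the distance. Let $\alpha$ be one of its parents. Condition on the lower levels and on all $p^{l+1}(x_s)$, which fixes $S_{l+1}$ and the gates. The entries of $W^{l+1}\vt^l(x_r)$ in $\alpha$ remain independent Gaussians, with variance at least $c/n$. By Eqn.~\ref{eq:gates}, at least $cn$ of them have a gate of size at least $c$. Such a vector is at distance at least $c$ from a fixed subspace of dimension $O(R)$, except with probability $e^{-\Omega(n)}$. This proves the claim.

Now condition on $a$, on the levels below $L$, and on all $p^L(x_s)$. The vector $(g_j(x_r))_r$ is Gaussian with covariance $\Gamma\circ G$. Here
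\[
\Gamma_{rs}=\sum_{i\in\omega}\sigma'(p_i(x_r))\sigma'(p_i(x_s))/d_i,
\]
and $G$ is the Gram matrix of the components of the $\vt^{L-1}(x_r)$ orthogonal to the $R$ activation vectors of level $L-1$. By Eqn.~\ref{eq:gates}, $\Gamma\succeq cI$. By the claim, $G_{rr}\ge c$. The Schur product theorem gives $\Gamma\circ G\succeq c\,I\circ G\succeq c^2I$. So all $|g_j(x_r)|$ are at most $\beta$ with conditional probability $O(\beta)^R$. Finally integrate $\prod_r\delta(p_j(x_r))$ as in (1).
\end{proof}

\subsection{Interference between nodes}
The student's directions and cutoffs depend on the teacher. The next lemma therefore covers all directions and all weight functions at once.

\begin{lemma}[Uniform interference bound]\label{lem:max}
Fix a probability measure $\pi$ on $\rr^d$. With probability $1-e^{-\Omega(n)}$ over the teacher, all functions $\phi_j:\rr^d\to[0,\eta^{-2}]$ satisfy
\[
\Big\|\sum_j\int\phi_j\,\nabla p_j\nabla p_j^T\,d\pi\Big\|\le O(\Lambda)\Big(\eta+\max_j\int\phi_j\,d\pi\Big).
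\]
\end{lemma}
\begin{proof}
Draw $M=\lceil\eta^{-7}\rceil$ independent points $x_r\sim\pi$. For each level $l$ define the seminorm
\[
|e|_l=\Big(\sum_{\ell(j)=l}\ \max_{r\le M}\ip{\nabla p_j(x_r)}e^2\Big)^{1/2}.
\]
Fix the points, the lower levels and a unit vector $e$. Then $\ip{\nabla p_j(x_r)}e$ is the inner product of $w_j$ with a fixed vector of norm $O(1)$. So $|e|_l$ has mean $O(\sqrt{\log M})$, and is an $O(1)$-Lipschitz function of $W^l$ in Frobenius norm.

The weights have variance at most $1/n$. By Gaussian concentration, $|e|_l$ exceeds its mean by a large enough constant with probability at most $e^{-n}5^{-d}$. Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. It follows that $X:=\sup_{|e|=1}\sum_l|e|_l^2$ is $O(\Lambda)$, except with probability $e^{-\Omega(n)}$. By Markov's inequality, for all but an $e^{-\Omega(n)}$ fraction of teachers this holds with probability $1-e^{-\Omega(n)}$ over the points.

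Fix such a teacher, any functions $\phi_j$ and any unit $e$. Averaging over the points alone,
\[
\sum_j\int\phi_j\ip{\nabla p_j}e^2d\pi=\E\sum_j\frac1M\sum_r\phi_j(x_r)\ip{\nabla p_j(x_r)}e^2\le\E\Big[X\max_j\frac1M\sum_r\phi_j(x_r)\Big].
\]
By Hoeffding's inequality, all the sample means are within $\eta$ of the integrals, except with probability $O(n)e^{-2/\eta}$. Since $X=O(n)$ always, the exceptional events contribute at most $\eta$.
\end{proof}

\subsection{Geometry of the features}
\begin{lemma}[Well-conditioned features]\label{lem:feat}
With probability $1-o(1)$:
\begin{itemize}
\item[(1)] $\Var(\sum_kz_kf_k)=\Theta(|z|^2)$ for all vectors $z$ indexed by the nodes of levels $0,\ldots,L$;
\item[(2)] $\Var\ip{v_j}{\nabla\psi}=O(n^{-1/3})\|\psi\|^2$ for all hidden nodes $j$ and all $\psi\in\V_{\ell(j)-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) The upper bound is the Gaussian Poincar\'e inequality. For the lower bound we build test functions. Since ReLU is not a polynomial, there is a smooth compactly supported $F$ with $\E F(Z)Z^i=0$ for $i<60$ and $\E F(Z)\sigma(Z)=1+O(\eta)$. Let
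\[
\varsigma_j(x)=|f_{\ch(j)}(x)|/\sqrt{d_j},\qquad F_j=F(p_j/\varsigma_j).
\]
Let $\gamma(x,x')$ be the cosine of the angle between $f_{\ch(j)}(x)$ and $f_{\ch(j)}(x')$. The Hermite expansion of $F$ gives $|\E_{w_j}F_j(x)F_j(x')|=O(\gamma^{60})$. If $\psi$ does not depend on $w_j$, then by Cauchy--Schwarz and Lemma~\ref{lem:gram},
\[
\E\big[\ip{F_j}\psi^2/\|\psi\|^2\big]\le O(1)(\E\gamma^{120})^{1/2}=O(n^{-20}).
\]
So with probability $1-o(1)$, each of $\ip{F_j}1$, $\ip{F_j}{f_k}$ and $\ip{F_j}{F_k}$ has absolute value at most $n^{-5}$ whenever $k\neq j$ and $\ell(k)\le\ell(j)$.

Next, typically $\ip{F_j}{f_j}\ge0.8$. To see this, take $R$ independent inputs. By Lemma~\ref{lem:gram}, the values $p_j(x_r)$ can be coupled with independent standard Gaussians so that they typically differ by at most $n^{-1/4}$, and $\varsigma_j(x_r)=1+o(1)$. By Hoeffding's inequality, the sample mean of $F_jf_j$ is typically at least $0.9$. For a fixed teacher, this sample mean is within $0.1$ of $\ip{F_j}{f_j}$ with probability at least $1/2$, by Chebyshev's inequality. This gives the claim.

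Now let $\psi=\sum_{\ell(k)\le l}z_kf_k$ with $l\ge1$, and let $z^l$ be the part of $z$ in level $l$. The function $\sum_{\ell(j)=l}z_jF_j$ has norm $O(|z^l|)$. Its inner product with $\psi-\E\psi$ is at least $0.8|z^l|^2-O(n^{-3})|z^l||z|$. Thus
\[
|z^l|\le O(1)\sqrt{\Var\,\psi}+O(n^{-3})|z|.
\]
Removing level $l$ from $\psi$ changes its standard deviation by $O(|z^l|)$. The lower bound follows by induction on $l$, the case $l=0$ being trivial.

(2) Let $J(x)$ be the Jacobian of all activations below level $\ell(j)$, and let $\tilde J=J-\E J$. By (1), it suffices to bound the Frobenius norm of the covariance of $\tilde Jv_j$. The square of this norm is $\E_{x,x'}\ip{\tilde J(x)v_j}{\tilde J(x')v_j}^2$.

We have $v_j=Bw_j$, where $\|B\|=O(1)$ and both $B$ and $J$ are independent of $w_j$. By Hanson--Wright, typically
\[
\ip{\tilde J(x)v_j}{\tilde J(x')v_j}=\ip{\tilde J(x)B}{\tilde J(x')B}_F/d_j+\tO(n^{-1/2}).
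\]
Regarding matrices as vectors,
\[
\E\ip{\tilde J(x)B}{\tilde J(x')B}_F^2=\|\mathrm{Cov}(\tilde JB)\|_F^2\le\|B\|^4\,\E\ip{\tilde J(x)}{\tilde J(x')}_F^2 .
\]
By Lemma~\ref{lem:point}(3) and Eqn.~\ref{eq:gates}, $\ip{J(x)}{J(x')}_F$ is typically within $O(n^{2/3})$ of a constant. Centering in both arguments removes the constant and does not increase the $L^2$ norm. So the last expectation is $O(n^{4/3})$, which proves (2).
\end{proof}

By (1), $\|p_j\|=\Theta(1)$, and every $\psi\in\V_L$ is $O(\|\psi\|)$-Lipschitz. Gaussian concentration then gives, for each $\psi\in\V_L$,
\begin{equation}\label{eq:subg}
\E\psi^4=O(\|\psi\|^4),\qquad |\psi(x)|=O(\Lambda)\|\psi\|\ \text{ for typical }x .
\end{equation}

\begin{lemma}[A boundary determines its node]\label{lem:cond}
Fix $c_0>0$. If $\psi\in\V_{\ell(j)-1}$ has norm one and is at distance at least $c_0$ from $\mathrm{span}(p_j)$, then $\E[\delta(p_j)\psi^2]=\Omega(1)$. In particular, $\E\delta(p_j)=\Omega(1)$.
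\end{lemma}
\begin{proof}
Let $\partial$ be the derivative along $\bar v_j$, so that $\E\partial p_j=|v_j|$. Choose $\kappa=O(1)$ so that $\psi_0=\psi-\kappa p_j$ has $\E\partial\psi_0=0$. Then $\|\psi_0\|\ge c_0$. By Lemma~\ref{lem:feat}(2), $\partial\psi_0$ and $\partial p_j-|v_j|$ are $o(1)$ in $L^2$.

Write $x=x^\perp+t\bar v_j$. By Eqn.~\ref{eq:subg} and the Paley--Zygmund inequality, there is a constant $b$ such that, with probability $\Omega(1)$,
\[
|\psi_0(x)|\ge c_0/2,\qquad |p_j(x)|\le b,\qquad |t|\le b.
\]
Let $b'=b+(b+2)/|v_j|$. The Gaussian density is bounded below on $[-b',b']$. So for all but an $o(1)$ fraction of $x^\perp$,
\[
\int_{-b'}^{b'}\big(|\partial\psi_0|+\big|\partial p_j-|v_j|\big|\big)\,dt=o(1).
\]
Hence, for an $\Omega(1)$ fraction of $x^\perp$, we have $|\psi_0|\ge c_0/3$ on the whole segment $|t|\le b'$, and $p_j$ passes from below $-1$ to above $1$ on it. On such a segment $\int\delta(p_j)\,\partial p_j\,dt=1/s_0$ and $|\partial p_j|=O(1)$, so $\int\delta(p_j)\,dt=\Omega(1)$. Finally, $|\psi-\psi_0|=O(\eta)$ wherever $\delta(p_j)\ne0$. The last claim is the case $\psi=1$.
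\end{proof}

We record two consequences for a cloud pair $(u,x)$. By Lemma~\ref{lem:dens}(1) and (2),
\[
\E\big[\delta(p_j(x))\ii{\mu_j(u)<\beta}\big]=\tau^{-1}\E\big[\mu_j\ii{\mu_j<\beta}\big]=O(\beta\theta_0/\tau).
\]
Together with Lemma~\ref{lem:dens}(3), this gives
\begin{equation}\label{eq:bad}
\E\big[\delta(p_j(x))\,\ii{\mu_j(u)<\beta\text{ or }|g_j(x)|<\beta}\big]=\tO(\beta).
\end{equation}
Call $u$ \emph{good} for $j$ if $\mu_j(u)\ge\beta$ and $|g_j(u)|\ge\beta/2$. Eqn.~\ref{eq:bad}, Lemma~\ref{lem:cond} and Lemma~\ref{lem:point}(2) give $\tau^{-1}\E[\mu_j(u)\ii{u\text{ good}}]=\Omega(1)$. Since typically $\mu_j=O(1)$,
\begin{equation}\label{eq:good}
\pr(u\text{ is good for }j)=\Omega(\tau).
\end{equation}

\subsection{Isolation of nodes}
\begin{proof}[Proof of Thm.~\ref{thm:dir}]
Let $\pi_r$ be the cloud of $u_r$, and let $\pi_I$ be the average of the $\pi_r$ over $r\in I$. With probability $1-o(1)$, all points $u_r$ and all pairs of distinct points are typical. We may also assume Lemma~\ref{lem:max} for every $\pi_I$, since $2^Ne^{-\Omega(n)}=o(1)$.

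Let $I_j=\{r:|p_j(u_r)|\le\theta_0\}$. Apply Chernoff's inequality with Eqn.~\ref{eq:good} and Lemma~\ref{lem:dens}(1). With probability $1-o(1)$, every $I_j$ contains $m$ indices whose points are good for $j$, and
\begin{equation}\label{eq:overlap}
|I_j\cap I_k|=O(N\theta_0^2)=\tO(\tau m)\qquad(j\neq k).
\end{equation}

\textbf{Structure of $\hat Z$.} Fix any $I$ and any signs. By Thm.~\ref{thm:hess}, up to an error $1/n$,
\[
\hat Z=\sum_j\int\nabla p_j\nabla p_j^T\,d\nu_j,\qquad d\nu_j=\frac\tau m\sum_{r\in I}\epsilon_r\,g_j\,\delta(p_j)\,d\pi_r .
\]
Call $j$ \emph{heavy} if $|I_j\cap I|\ge\tau^{1/3}m$, and \emph{light} otherwise. There are fewer than $\lceil2\tau^{-1/3}\rceil$ heavy nodes. Otherwise, by Eqn.~\ref{eq:overlap}, that many of the sets $I_j\cap I$ would cover at least $2m-\tO(\tau^{1/3}m)>m$ indices.

A light node has $\tau\int\delta(p_j)\,d\pi_I=O(\tau^{1/3})$ by Lemma~\ref{lem:dens}(2). Since typically $|g_j|=\tO(1)$, Lemma~\ref{lem:max} bounds the total contribution of the light nodes by $\tO(\tau^{1/3})$ in operator norm.

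For a heavy node, each of the $m$ summands of $\nu_j$ has total variation $\tO(1/m)$. We have
\[
\Big|\int\Delta_j\,d\nu_j\Big|^2=\iint\ip{\Delta_j(x)}{\Delta_j(x')}\,d\nu_jd\nu_j,\qquad
\Big\|\int\Delta_j\Delta_j^Td\nu_j\Big\|_F^2=\iint\ip{\Delta_j(x)}{\Delta_j(x')}^2d\nu_jd\nu_j .
\]
Pairs from the same cloud contribute $\tO(1/m)$ to each. Pairs from different clouds contribute $\tO(n^{-1/3})$, by Eqn.~\ref{eq:orth}. So replacing $\nabla p_j$ by $v_j$ costs $\tO(\tau)$ per heavy node. Using Lemma~\ref{lem:point}(2) to evaluate the total mass of $\nu_j$,
\begin{equation}\label{eq:Z}
\hat Z=\sum_{j\text{ heavy}}\lambda_j\bar v_j\bar v_j^T+\tO(\tau^{1/3}),\qquad
\lambda_j=\frac{|v_j|^2}m\sum_{r\in I}\epsilon_rg_j(u_r)\mu_j(u_r)+\tO(\sqrt\tau).
\end{equation}

\textbf{Every recorded vector belongs to a node.} By Eqn.~\ref{eq:orth}, the heavy $\bar v_j$ are within $n^{-1/3}$ of an orthonormal family. Suppose $\hat Z$ passes the test. By Weyl's inequality, one $\lambda_j$ is at least $\beta^3/2$ and all others are $O(\tau^{1/4})$. By the Davis--Kahan theorem, the recorded vector is within $O(\tau^{1/4}/\beta^3)\le\tau^{1/5}$ of $\pm\bar v_j$.

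\textbf{Every node is recorded.} Let $I\subset I_j$ index $m$ points that are good for $j$, and let $\epsilon_r=\sign\,g_j(u_r)$. By Eqn.~\ref{eq:overlap}, $j$ is the only heavy node. Also $\lambda_j=\Omega(\beta^2)$. By Eqn.~\ref{eq:Z}, $\hat Z$ passes the test.

The $\bar v_j$ are nearly orthogonal, so exactly one vector is kept for each node.
\end{proof}

\subsection{Boundary detector}
\begin{proof}[Proof of Thm.~\ref{thm:det}]
Let $u$ be typical. Lemma~\ref{lem:max} for its cloud, with Lemmas~\ref{lem:point}(2) and~\ref{lem:dens}(2), gives $\|H(u)\|=\tO(1)$. Hence $e_j^T\hat H(u)e_j=\bar v_j^TH(u)\bar v_j+\tO(\tau^{1/5})$.

Expand the right side by Thm.~\ref{thm:hess}. By Eqn.~\ref{eq:orth}, the nodes $k\neq j$ contribute $\tO(1/n)\sum_k\mu_k(u)$. This is $\tO(\tau)$, by Lemmas~\ref{lem:point}(1) and~\ref{lem:dens}(2). For node $j$ use Eqn.~\ref{eq:orth} and Lemma~\ref{lem:point}(2). We obtain
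\[
e_j^T\hat H(u)e_j=|v_j|^2g_j(u)\mu_j(u)+\tO(\tau^{1/5}),
\]
and the error is $o(\beta^3)$.

If $D_j(u)\neq0$, then $|g_j(u)|\mu_j(u)=\Omega(\beta^3)$. So $|p_j(u)|\le\theta_0$, $|g_j(u)|=\Omega(\beta^3)$ and $D_j(u)=\sign\,g_j(u)$. Lemma~\ref{lem:point} transfers these facts to $x$, which proves the first claim. Conversely, if a typical pair has $\mu_j(u)\ge\beta$ and $|g_j(x)|\ge\beta$, the main term has size $\Omega(\beta^2)$. Then $D_j(u)g_j(x)\ge\beta$, and Eqn.~\ref{eq:bad} gives the second claim.
\end{proof}

\subsection{Quadratic refinement}
\begin{proof}[Proof of Thm.~\ref{thm:refine}]
By Thm.~\ref{thm:hess}, $Q=\sum_kQ_k$, where
\[
Q_k(\psi,\psi')=\E\big[\chi q_j\psi\psi'g_k\delta(p_k)\ip{\nabla p_k}{e_j}^2\big].
\]
Let $\psi,\psi'\in\V_l$ have norm one, and let $\bar p=p_j/\|p_j\|$.

\textbf{Other nodes.} Apply Lemma~\ref{lem:max} with $\pi=N(0,I_d)$, $\phi_j=0$, and $\phi_k=\delta(p_k)\ii{|p_j|\le\theta}$ for $k\ne j$. By Lemma~\ref{lem:dens}(1), $\E\phi_k=O(\theta)$, simultaneously for the $O(\log\Lambda)$ allowed values of $\theta$. With Eqn.~\ref{eq:subg} and Lemma~\ref{lem:point}(2), this gives
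\[
\sum_{k\neq j}|Q_k(\psi,\psi')|=\tO(\theta).
\]
If $\psi'=\bar p$, the bound improves to $\tO(\theta^2)$, since $|\bar p|=O(\theta)$ wherever $\phi_k\neq0$.

\textbf{Node $j$.} Replace $q_j(x)$ by $D_j(u)$ inside the expectation. On typical pairs with $\delta(p_j(x))\neq0$ we have $\chi=1$ and $D_jg_j\ge0$. By Eqn.~\ref{eq:orth}, also $\ip{\nabla p_j}{e_j}^2\ge c$. Thm.~\ref{thm:det} and Eqn.~\ref{eq:subg} now give
\[
Q_j(\psi,\psi)\ge c\beta\big(\E[\delta(p_j)\psi^2]-\tO(\beta)\big).
\]
Since $\tO(\theta)=o(\beta)$, Lemma~\ref{lem:cond} shows that $Q(\psi,\psi)=\Omega(\beta)$ whenever $\psi$ is at distance $\Omega(1)$ from $\mathrm{span}(p_j)$.

(1) If $\ell(j)>l+1$, then $p_j$ is a combination of features above level $l$. By Lemma~\ref{lem:feat}(1), $\|\psi-\kappa p_j\|\ge\max(c|\kappa|,1-O(|\kappa|))=\Omega(1)$ for all $\kappa$. So the last bound applies to every unit $\psi\in\V_l$.

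(2) If $\ell(j)=l+1$, then $\bar p\in\V_l$, and $Q\succeq c\beta I$ on its orthogonal complement. Also $|Q_j(\psi,\bar p)|=\tO(\eta)$, so $|Q(\psi,\bar p)|=\tO(\theta^2)$. Setting the row and column of $\bar p$ to zero thus changes $Q$ by $\tO(\theta^2)$. Apply the theorems of Weyl and Davis--Kahan.
\end{proof}

\subsection{Recovery of all hidden nodes}
\begin{proof}[Proof of Thm.~\ref{thm:main}]
We first assume that the student knows $\V_l$ and can compute $Q$ to within $\theta^3$. We then remove these assumptions.

\textbf{One level.} For each $e_j$ not yet assigned to a level, take $\chi\equiv1$ and $\theta=2\theta_0$. Assign $j$ to level $l+1$ if the least eigenvalue of $Q$ is below $\beta^2$. By Thm.~\ref{thm:refine}, this rule is correct.

For such a node, the least unit eigenvector $\hat p$ is within $\tO(\theta^2/\beta)\le\theta^{1.9}$ of $\pm p_j/\|p_j\|$. By Eqn.~\ref{eq:subg}, the difference is $o(\theta^{1.7})$ at typical points. Therefore the cutoff
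\[
\chi=\min\big\{1,\max\{0,\,2-|\hat p|/\theta^{1.7}\}\big\}
\]
has width $\theta^{1.5}$. Repeat with this cutoff. After $O(\log\log n)$ rounds the error is below any prescribed inverse polynomial, and all widths used are at least $n^{-O(1)}$.

\textbf{Estimating $Q$ from examples.} Let $\psi,\psi'$ belong to an orthonormal basis of $\V_l$. Clip them to $[-n,n]$, which changes $Q$ negligibly. The function $q_j(x)=\E D_j(\rho x+\tau z)$ is bounded by one and is $(1/\tau)$-Lipschitz. So $\phi=\chi q_j\psi\psi'$ has supremum norm and Lipschitz constant $n^{O(1)}$. Write $e=e_j$ and
\[
\phi_t(x)=\phi(x-te)\exp(t\ip ex-t^2/2).
\]
A change of variables gives $\E[\phi_t\,b]=\E[\phi(x)b(x+te)]$ for every function $b$ of polynomial growth. By Taylor's formula, for $0<\zeta\le1/n$,
\begin{equation}\label{eq:fd}
\frac1{\zeta^2}\E\big[y\,(\phi_\zeta+\phi_{-\zeta}-2\phi)\big]=\int_{-\zeta}^\zeta\frac{\zeta-|t|}{\zeta^2}\,\E\big[\phi_t\,e^T\nabla^2y\,e\big]\,dt .
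\end{equation}
For $|\ip ex|\le\Lambda$ we have $|\phi_t-\phi|\le\zeta n^{O(1)}$, and the remaining inputs contribute negligibly. Also $\E|e^T\nabla^2y\,e|\le n^{O(1)}$, by Thm.~\ref{thm:hess} and Lemma~\ref{lem:dens}(1). So the right side of Eqn.~\ref{eq:fd} is within $\zeta n^{O(1)}$ of $Q(\psi,\psi')/\sqrt n$.

Take $\zeta$ to be a small enough inverse polynomial. The left side is a correlation with the label. It can be estimated to any inverse polynomial accuracy and failure probability from $n^{O(1)}$ fresh examples, evaluating $q_j$ by sampling $D_j$. Using the labels of the true teacher adds an error of only $n^{O(1)}\eta$.

\textbf{Approximate lower levels.} Up to rounding, $|p_k|=2s_0f_k+2m_0-p_k$, and $p_k\in\V_{\ell(k)-1}$. So $1$, the input coordinates and the functions $|p_k|/\|p_k\|$ with $1\le\ell(k)\le l$ are within $O(\eta)$ of a basis of $\V_l$. These functions do not depend on the unknown signs. The change of basis is block triangular with a bounded number of blocks. By Lemma~\ref{lem:feat}(1), the Gram matrix of this basis and its inverse have norm $n^{O(1)}$.

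The student uses $|\hat p_k|$ in place of $|p_k|/\|p_k\|$, and estimates the Gram matrix by sampling. In the analysis, we identify each function it forms with the element of $\V_l$ that has the same coefficients. The function $\phi$ is $n^{O(1)}$-Lipschitz in the values of the basis functions. By the change of variables above and Cauchy--Schwarz, an $L^2$ error $\epsilon$ in the basis changes the left side of Eqn.~\ref{eq:fd} by at most $n^{O(1)}\epsilon$.

Hence for every constant $A'$ there is a constant $A''$ such that accuracy $n^{-A''}$ in levels $1,\ldots,l$ suffices for accuracy $n^{-A'}$ in level $l+1$. Since $y\in\V_L$, the same holds for the predictor $\hat y$ obtained by least squares on the final basis. Choose these exponents from the top level down, starting from $A+1$. There are finitely many, so all rounding errors are absorbed.

\textbf{Cost.} Computing or evaluating $\hat H$ costs $\exp(\Lambda^{O(1)})$. Step 1 examines at most $3^N$ matrices. The remaining steps use polynomially many examples, operations and evaluations of $\hat H$. Since $T$ is absolute, the total is at most $\exp((\log n)^C)$ for large $n$, with $C$ absolute.
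\end{proof}

\subsection{Cost of fixed features}
\begin{proof}[Proof of Thm.~\ref{thm:fixed}]
Let $\varsigma$ and $\gamma$ be as in the proof of Lemma~\ref{lem:feat}, for the nodes of $\omega$. Let $i$ be the least even integer that is at least $2+\log M$. Given the lower levels and $a$, expand $y$ in Hermite polynomials of the weights $W^L$. By homogeneity of ReLU, the component of degree $i$ is
\[
y^{(i)}=\hat\sigma_i\,\varsigma\,n^{-1/2}\sum_{j\in\omega}a_jh_i(p_j/\varsigma),\qquad \hat\sigma_i^2=\Theta(i^{-5/2}).
\]
Components of different degrees are orthogonal over $W^L$, also after projection in $x$ onto $\mathcal U^\perp$. So $\E\,\dist(y,\mathcal U)^2\ge\E\,\dist(y^{(i)},\mathcal U)^2$.

The covariance kernel of $y^{(i)}$ is $(n_\omega/n)\hat\sigma_i^2\,\E[\varsigma(x)\varsigma(x')\gamma(x,x')^i]$, where the expectation is over the teacher. The variable $\varsigma$ has bounded moments of every fixed order, by induction over the levels. Lemma~\ref{lem:gram}, whose first claim is unaffected by rounding, shows that the kernel has trace $\Theta(\hat\sigma_i^2)$. It also bounds the Hilbert--Schmidt norm by
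\[
\hat\sigma_i^2\big(O(n^{-1/3})^i+e^{-\Omega(n^{1/3})}\big)=o(\hat\sigma_i^2/M).
\]
The part of the trace captured by an $M$-dimensional space is at most $M$ times this norm. The remaining part is $\Omega(\hat\sigma_i^2)=\Omega((\log M)^{-5/2})$.
\end{proof}

\end{document}
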